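# GUESS, THEN RETRAIN: THE ORACLE COMPLEXITY OF LEARNING FROM SUBSETS WITH UNCERTAIN POSTERIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior-based positive and unlabeled (PU) learning trains a classifier by weighted empirical risk minimization (ERM) on subsets that mix the same two classes in different proportions. These proportions, the posteriors, are often only guessed. We determine how much repeated training can compensate, for an arbitrary set of candidate posteriors. The learner reaches a class of VC dimension $d$ through $T\le 2^{cd}$ calls to a weighted ERM oracle. It is judged by balanced error, up to a swap of the two labels. In the worst case over classes there is a threshold, set by the effective training set size of the best of $T$ blind guesses. Below it, no adaptive procedure reliably beats chance. Above it, guessing followed by one round of self-training matches learners with unlimited computation. The bounds agree up to universal constant factors in sample sizes, advantage over chance, error and calls, apart from logarithmically many extra calls. They require that the best advantage is at most $1/4$ and that the sample size is at most doubly exponential in $d$. For finite classes and weak per-sample signal, we also find the exact constant of the threshold.

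## 1 INTRODUCTION

A binary classifier can be trained from unlabeled sets that contain positives in different proportions (du Plessis et al., 2013; Menon et al., 2015; Lu et al., 2019). PU learning is the case of one pure set and one mixed set (du Plessis et al., 2014; Kiryo et al., 2017). With many sets and given proportions, error bounds are known (Scott & Zhang, 2020; Lu et al., 2021).

The postPU paper (Anonymous) observes that the proportions need not be given accurately. Its class-balanced weights keep the population minimizer in place under inaccurate posteriors, and its *effective training set size* measures the quality of a weighting. Its experiments succeed with rough guesses and compare a single ERM run with methods that retrain repeatedly. It leaves the combination of postPU with self-learning and meta-learning open.

Behind that question lies a more basic one. A poor guess wastes most of the sample, and the natural remedy is to train, re-estimate the posteriors from the predictions, and train again. Wu et al. (2023) build a pipeline of this kind. Can such a loop succeed when no single guess would? When it succeeds, how close to optimal is it? We answer both questions for every form of prior knowledge about the posteriors, treating the training routine as a black box. Our contributions are the following.

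**A threshold for retraining procedures.** Let $t$ be the best advantage over chance in the class, and let $N_{\rm cold}(T)$ be the effective size obtainable from $T$ guesses made before seeing any data. For $T\le 2^{cd}$ and $t\le1/2$, beating chance on a worst-case class takes $t^2N_{\rm cold}(T)\gtrsim d$, however the calls are adapted. Under this condition $5T$ non-adaptive calls suffice. For classes of size $2^d$ and weak per-sample signal, the threshold is asymptotically $2t^2N_{\rm cold}(T)=d\ln2$.

**Optimality of one round of self-training.** Above the threshold, one more round attains error $O(\sqrt{d/N_{\rm warm}})$, where $N_{\rm warm}$ is the effective size obtainable from the predictions of a pilot classifier. For $t\le1/4$ no learner does better on any class, even with unlimited computation, up to constant factors in the sample sizes, advantage and error. Both lower bounds work by extracting good sample weights from an arbitrary successful learner.

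**Explicit trade-offs.** We compute both effective sizes for roughly guessed posteriors. With $m$ equal subsets and no useful guess, $T$ calls need signal of order $d\max\{1,m/\log 2T\}$. For finite classes, unrestricted computation needs at most order $d+\sqrt{md}$.

Lower bounds against ERM oracles are known for other problems, including online learning (Hazan & Koren, 2016) and multicalibration (Okoroafor, 2026). Self-training is known to strengthen a sufficiently good initial classifier in certain mixture models (Frei et al., 2022). We know of no earlier characterization of the trade-off between calls and samples under uncertain posteriors.

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

There are $m$ subsets with posteriors $\pi=(\pi_1,\dots,\pi_m)$ and two unknown class-conditional distributions $P_+,P_-$. A *fold* $X=(X_1,\dots,X_n)$ consists of independent samples, of which $n_s$ have law $\pi_sP_++(1-\pi_s)P_-$. Let $s(i)$ be the subset of sample $i$, and put
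$$\bar\pi=\frac1n\sum_s n_s\pi_s,\qquad \theta_i=\pi_{s(i)}-\bar\pi .$$
We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants unless stated otherwise.

The *advantage* of $h:\mathcal X\to\{\pm1\}$ is $\Delta(h)=P_+(h=1)-P_-(h=1)$, so its balanced error is $(1-\Delta(h))/2$. Classes $\mathcal H$ are pointwise measurable and closed under negation. The *best advantage* is $\sup_{h\in\mathcal H}\Delta(h)$. The loss of a classifier $h$, which need not lie in $\mathcal H$, is
$$L(h)=\sup_{h'\in\mathcal H}\Delta(h')-|\Delta(h)| .$$
This is twice the excess balanced error of the better of $h$ and $-h$. Without some knowledge of the order of the posteriors the sign is not identifiable. Section 4 shows when it can be recovered.

A *weighting* is a vector $u\in\mathbb R^n$ with $\sum_iu_i=0$ and $|u|\le1$. Writing $h(X)$ for the vector of predictions, we have
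$$\mathbb E\langle u,h(X)\rangle=2\Delta(h)\langle u,\theta\rangle,\qquad \operatorname{Var}\langle u,h(X)\rangle\le1. \tag{1}$$
We call $\langle u,\theta\rangle^2$ the *effective size* of $u$.

With zero-one loss and without its non-negative correction, postPU maximizes $\langle u,h(X)\rangle$ for $u=\hat\theta/|\hat\theta|$, where $\hat\theta$ is the centered guess. Eq. (1) is its class-balanced weighting principle. For a correct guess, the closed forms for the effective training set size in that paper lie between $4|\theta|^2$ and $8|\theta|^2$.

## 3 LEARNING WITH UNCERTAIN POSTERIORS

The learner knows the subset of each sample and a nonempty set $K\subseteq[0,1]^m$ containing $\pi$. The set $K$ is arbitrary. It may express exact values, intervals, an ordering, or only that the posteriors are spread out.

A *weighted ERM oracle* takes any finitely supported $W:\mathcal X\to\mathbb R$ and returns a maximizer of $\sum_xW(x)h(x)$ over $\mathcal H$. This is equivalent to minimizing an arbitrary sum of per-sample losses.

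A *$T$-call learner* is a randomized algorithm that accesses $\mathcal H$ only through at most $T$ adaptive calls. It may query points outside the sample, evaluate returned classifiers anywhere, compute without limit, and output any classifier. Pseudo-labeling, boosting and searches over sample weights are covered whenever they reach the model only through such fits.

### 3.1 THE THRESHOLD SET BY GUESSING

**Cold effective size.** Let $N_{\rm cold}(T)$ be the supremum of the numbers $N\ge0$ for which some random list $u^1,\dots,u^T$ of weightings satisfies
$$\Pr\Big[\max_r\langle u^r,\theta\rangle^2\ge N\Big]\ge\tfrac12\quad\text{for every }\pi\in K .$$
This quantity depends only on $K$, $T$ and the subset sizes.

**Theorem 1.** *Let $d\ge C$, $1\le T\le2^{cd}$, $t\in(0,1/2]$ and $\eta>0$. Suppose that*
$$t^2N_{\rm cold}(T)\le cd .$$
*On a sufficiently large finite domain, the following holds for every $T$-call learner that receives one fold. There are $\pi\in K$, a class with $|\mathcal H|\le2^d$, an exact oracle for it, and $P_+,P_-$ with best advantage $t$, such that the output satisfies $|\Delta(\hat h)|\le\eta$ with probability at least $0.4$. If $\bar\pi=1/2$ throughout $K$, every $t\le1$ is allowed.*

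The proof is in supplementary material A.1. When $t=1$, the class contains a perfect classifier and the learner still stays at chance level.

### 3.2 THE VALUE OF A PILOT CLASSIFIER

For $\tau\in(0,1]$, a *$\tau$-pilot* is a pair of true and false positive rates $\alpha_+,\alpha_-\in[0,1]$ with $\tau\le|\alpha_+-\alpha_-|\le2\tau$. Its predictions on a fold are independent signs $Z_i$ with
$$\Pr[Z_i=1]=\pi_{s(i)}\alpha_++(1-\pi_{s(i)})\alpha_- .$$

**Warm effective size.** Let $N_{\rm warm}(\tau)$ be the supremum of the numbers $N\ge0$ for which some randomized rule $Z\mapsto u(Z)$, with weightings as values, satisfies
$$\Pr\big[\langle u(Z),\theta\rangle^2\ge N\big]\ge\tfrac12\quad\text{for every }\pi\in K\text{ and every }\tau\text{-pilot}.$$
This too involves neither features nor a hypothesis class. It is nondecreasing in $\tau$, since a rule can weaken a pilot by replacing predictions at random with fair coins. Both effective sizes are at most $N_0:=\inf_{\pi\in K}|\theta|^2$.

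**Theorem 2.** *Let $\mathcal H$ be any class of VC dimension $d\ge4$, and let $t\in(0,1/4]$. Consider a learner that knows $\mathcal H$, has unlimited computation and receives one fold. Suppose that $L(\hat h)\le\varepsilon$ with probability at least $0.9$ whenever $\pi\in K$ and the best advantage lies in $[t,3t]$. Then*
$$\varepsilon\ge c\min\Big\{t,\sqrt{d/N_{\rm warm}(4t)}\Big\}.$$

The proof is in supplementary material A.2. It shows that the learner's sensitivities to the individual samples form a good weighting.

### 3.3 ALGORITHM

For a list $U$ of weightings, $\textsf{Fit}(U,X)$ calls the oracle once for each $u\in U$. It returns a pair $(u,h)\in U\times\mathcal H$ with the largest value of $\langle u,h(X)\rangle$.

---

**Algorithm 1** Guess, then retrain

**Require:** Seven independent folds $X^1,\dots,X^7$. A random list attaining $N_{\rm cold}(T)/2$. Rules attaining $N_{\rm warm}(2^{-l})/2$ for $l=1,\dots,\lceil\log_2n\rceil$.

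1. Let $U_1$ be the union of five independent copies of the list.
2. $(u_1,h_1)\leftarrow\textsf{Fit}(U_1,X^1)$.
3. Apply every rule to each of $h_1(X^2),\dots,h_1(X^6)$. Let $U_2$ consist of the results and $u_1$.
4. $(u_2,h_2)\leftarrow\textsf{Fit}(U_2,X^7)$. Output $h_2$.

---

The algorithm makes $5T+O(\log n)$ calls in two batches, and needs neither $t$ nor $d$. For general $K$ we do not bound the cost of finding the list and the rules. In the cases of Section 5 they are explicit.

## 4 THEORETICAL ANALYSIS

**Theorem 3.** *Let $\mathcal H$ have VC dimension at most $d$ and best advantage $t$. Let $\pi\in K$, and suppose that $T\le2^d$ and $\log_2n\le2^d$. If*
$$t^2N_{\rm cold}(T)\ge Cd,$$
*then with probability at least $0.9$ Algorithm 1 satisfies*
$$|\Delta(h_1)|\ge\frac t2\qquad\text{and}\qquad L(h_2)\le\min\Big\{\frac t2,\ C\sqrt{d/N_{\rm warm}(t/4)}\Big\}.$$

Theorems 1–3 give a dichotomy. Up to the constant factors they display, the worst-case error of $T$-call learners is either trivial or statistically optimal. The number of calls decides which case occurs, and has no further effect on the rate.

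For finite classes we can locate the threshold exactly. Both parts of the next theorem use a single fold.

**Theorem 4.** *For every $\beta\in(0,1/2)$ there is $c_\beta>0$ such that the following hold when $d\ge1/c_\beta$ and $1\le T\le2^{c_\beta d}$.*

*(a) Let $|\mathcal H|\le2^d$ have best advantage $t$, and let $\pi\in K$. If $2t^2N_{\rm cold}(T)\ge(1+\beta)d\ln2$, then $5T$ non-adaptive calls find $h$ with $|\Delta(h)|\ge\beta t/11$, with probability at least $0.9$.*

*(b) Let $t$ be in the range of Theorem 1, with $t\|\theta\|_\infty\le c_\beta$ throughout $K$. If $2t^2N_{\rm cold}(T)\le(1-\beta)d\ln2$, then the conclusion of Theorem 1 holds.*

The proofs are in supplementary materials A.3 and A.4.

**Recovering the sign.** Suppose that a known weighting $u_0$ has $\langle u_0,\theta\rangle\ge10/t$ throughout $K$. By Eq. (1) and Chebyshev's inequality, the sign of $\langle u_0,h(X)\rangle$ on a fresh fold orients any $h$ with $|\Delta(h)|\ge t/2$, with probability at least $0.99$. This requirement does not involve $d$.

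## 5 ILLUSTRATIONS

The proofs for this section are in supplementary material B. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero and are constant on each subset. The rule $u=\Pi Z/|\Pi Z|$ reruns postPU with the pilot's positive rate on each subset as the new guess.

### 5.1 FEW SUBSETS

**Proposition 1.** *For every $K$, if $\tau^2N_0\ge4$, this rule gives $N_{\rm warm}(\tau)\ge\frac1{16}N_0\min\{1,\tau^2N_0/m\}$.*

When $m\le d$, the hypothesis of Theorem 3 gives $t^2N_0\ge Cm$, and so $L(h_2)\le C\sqrt{d/N_0}$. For $t\le1/4$, Theorem 2 applied to single points of $K$ shows that this is the worst-case rate even when the posteriors are revealed. Thus with few subsets, uncertainty about the posteriors costs only a constant factor above the threshold.

### 5.2 INACCURATE GUESSES OF POSTERIORS

**Proposition 2.** *Let the subsets have equal sizes.*

*(a) Let $m$ be even. Let $g=\Pi g$ be a centered guess with $\|g\|_\infty\le1/8$ and $N=|g|^2>0$. For $\gamma\in[0,1]$, let $K=\{\pi:|\theta|^2\ge N,\ \langle\theta,g\rangle\ge\gamma N\}$. Then*
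$$N_{\rm cold}(T)\asymp N\min\Big\{1,\ \gamma^2+\frac{\log 2T}{m}\Big\},\qquad N_{\rm warm}(\tau)\asymp N\min\Big\{1,\ \gamma^2+\frac{1+\tau^2N}{m}\Big\}.$$

*(b) Let $m\ge2$. Let $K$ say that one unknown subset has posterior $p_1$ and all others have posterior $p_0\ne p_1$, and put $N=|\theta|^2$. Then $N_{\rm cold}(T)\asymp N\min\{1,T/m\}$.*

In case (a), a guess of quality $\gamma$ is worth about as much as $e^{\gamma^2m}$ blind training runs. In case (b), calls and samples can be exchanged in inverse proportion.

### 5.3 THE THRESHOLD IS COMPUTATIONAL

**Proposition 3.** *Let $|\mathcal H|\le2^d$ have best advantage $t$, with $t^2|\theta|^2\ge C(d+\sqrt{md})$. Given two folds $X,X'$, a maximizer of $\langle\Pi h(X),\Pi h(X')\rangle$ over $\mathcal H$ has $|\Delta(h)|\ge t/2$ with probability at least $0.9$.*

This objective is not a sum of per-sample losses. Take $\gamma=0$, $m=d$ and $T=d^{\Theta(1)}$ in Proposition 2(a). A $T$-call learner needs $t^2N\gtrsim d^2/\log d$, whereas $t^2N\gtrsim d$ suffices statistically. As the sample size crosses the larger threshold by a constant factor, the loss falls from about $t$ to order $t\sqrt{(\log d)/d}$.

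## 6 CONCLUSIONS

In the worst case, retraining cannot start the learning process any earlier than blind guessing does. Once guessing has produced a weak classifier, one round of reweighting is statistically optimal up to constant factors. Theorem 1 concerns worst-case classes and black-box training. Particular classes, access to model parameters, or objectives that couple samples may escape it. All our results assume independent samples and class-conditional distributions shared by the subsets.

# SUPPLEMENTARY MATERIALS

We use Hoeffding's inequality in the following form. If $Y$ has independent coordinates in $[-1,1]$ and $|v|\le1$, then $\Pr[\langle v,Y-\mathbb EY\rangle\ge x]\le e^{-x^2/2}$.

## A PROOF OF THEOREMS

### A.1 PROOF OF THEOREM 1

We compare the learner with a run that contains no signal, as in statistical query lower bounds (Kearns, 1998). The exchangeability step follows the sampling lemma of Gärtner & Welzl (2001). The first lemma uses the head and tail decomposition of Montgomery-Smith (1990). Let $\mathsf U$ denote the uniform measure on $\{\pm1\}^Q$.

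**Lemma 1.** *Let $1\le k\le Q$, and let $A=\{\sigma\in\{\pm1\}^Q:\langle W,\sigma\rangle>a\}$ have $\mathsf U(A)<48^{-k}$. Let $b$ be the $k$th largest of the $|W_x|$, and let $V$ be $W$ clipped to $[-b,b]$. Then every $\sigma\in A$ satisfies $\langle V,\sigma\rangle>\sqrt k\,|V|/2$.*

*Proof.* Write $W=W'+W''$, where $W'$ holds the $k$ entries of largest magnitude. Put $G=\sqrt k|W''|/2$ if $|W''|^2>2kb^2$, and $G=0$ otherwise. We claim that $\mathsf U(\langle W'',\sigma\rangle\ge G)\ge24^{-k}$.

For $G=0$ this follows from symmetry. Otherwise every squared entry of $W''$ is below $|W''|^2/(2k)$. Greedy filling therefore splits $W''$ into $k$ blocks, each of squared norm at least $|W''|^2/(2k)$. The signed sum $S$ of a block is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $S\ge(\mathbb ES^2/2)^{1/2}\ge G/k$ with probability at least $1/24$. The blocks are independent, so the claim follows.

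Matching the signs of $W'$ costs a further factor $2^{-k}$. Hence some point outside $A$ has $\langle W,\sigma\rangle\ge\|W'\|_1+G$, and so $a\ge\|W'\|_1+G$. Since $\|W-V\|_1=\|W'\|_1-kb$, every $\sigma\in A$ has $\langle V,\sigma\rangle>kb+G$. Finally, $|V|^2=kb^2+|W''|^2$ gives $kb+G\ge\sqrt k|V|/2$ in both cases. $\square$

**The instance.** Put $k=\lfloor d/12\rfloor$ and $M=2^{d-1}-1$, and take $Q$ large in terms of $n,d,\eta$. On $\mathcal X=\{1,\dots,Q\}\times\{\pm1\}$, identify $\sigma\in\{\pm1\}^Q$ with the classifier $(x,z)\mapsto\sigma_xz$. A call then maximizes $\langle W,\sigma\rangle$ for some $W\in\mathbb R^Q$.

Draw $\sigma^*,\sigma^1,\dots,\sigma^M$ independently and uniformly. Put $\mathcal S=\{\pm\sigma^1,\dots,\pm\sigma^M\}$ and $\mathcal H=\mathcal S\cup\{\pm\sigma^*\}$. With $y=1$ for $P_+$ and $y=0$ for $P_-$, give $(x,z)$ the probability
$$\frac{1+2t(y-\bar\pi)\sigma^*_xz}{2Q}.$$
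This is nonnegative in the stated range of $t$. For any classifier $h$, put $g_x=(h(x,1)-h(x,-1))/2$. Then
$$\Delta(h)=\frac tQ\sum_x\sigma^*_xg_x. \tag{2}$$
In particular the best advantage is $t$.

The *reference oracle* for $\mathcal S$ returns the first maximizer in $\mathcal S$ under a fixed ordering of the cube. The real oracle gives the same answer unless one of $\pm\sigma^*$ is strictly better, in which case it returns that one. It is exact for $\mathcal H$.

Write the sample as $(x_i,z_i)_{i\le n}$. The $x_i$ are distinct with probability at least $0.99$, and we condition on this event. Given the $x_i$, the pair $(\sigma^*,z)$ has probability mass function
$$2^{-Q-n}\prod_i(1+2t\theta_iz_i\sigma^*_{x_i}).$$
Thus the law of the sample does not depend on $\pi$. Given the sample, $\sigma^*$ has independent coordinates, with mean $2t\theta_iz_i$ at $x_i$ and mean zero elsewhere.

**The reference run.** Run the learner on this sample with the reference oracle. The law of this run does not depend on $\pi$, and given the sample it is independent of $\sigma^*$. Let its queries be $W_1,\dots,W_T$, padded with zeros if necessary, and put
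$$A_r=\Big\{\sigma:\langle W_r,\sigma\rangle>\max_{\sigma'\in\mathcal S}\langle W_r,\sigma'\rangle\Big\}.$$
With the same internal coins, the real run equals the reference run unless $\sigma^*$ or $-\sigma^*$ lies in some $A_r$. We claim that
$$\mathbb E\,\mathsf U\Big(\bigcup_rA_r\Big)\le\frac T{M+1}. \tag{3}$$

Draw one more uniform vector $\sigma^{M+1}$, and run the learner with the reference oracle for $\mathcal S\cup\{\pm\sigma^{M+1}\}$. Call an index $l\le M+1$ *essential* if this enlarged run returns one of $\pm\sigma^l$ and no other index gives the same pair. At most $T$ indices are essential. By exchangeability, $M+1$ is essential with probability at most $T/(M+1)$.

The enlarged run agrees with the reference run until it returns a vector outside $\mathcal S$. If $\sigma^{M+1}\in A_r$, this happens by step $r$, and $M+1$ is essential. This proves Eq. (3).

**Extracting the guesses.** By Eq. (3), all $A_r$ have measure below $48^{-k}$, except with probability $48^kT/(M+1)\le0.01$. In that case Lemma 1 gives vectors $V_r$ with $|V_r|\le1$ and
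$$A_r\subseteq\{\sigma:\langle V_r,\sigma\rangle>\sqrt k/2\}.$$
In the exceptional case set $V_r=0$.

Let $u^r$ be the vector $(V_r(x_i)z_i)_{i\le n}$ with its average subtracted. It is a weighting. Since $\sum_i\theta_i=0$, the conditional mean of $\langle V_r,\sigma^*\rangle$ given the reference run is $2t\langle u^r,\theta\rangle$.

The law of the list $(u^r)$ does not depend on $\pi$, and $k/(64t^2)>N_{\rm cold}(T)$. Hence there is $\pi\in K$ for which, with probability above $1/2$,
$$2t|\langle u^r,\theta\rangle|<\sqrt k/4\quad\text{for all }r.$$
For such a reference run, outside the exceptional case, Hoeffding's inequality bounds the probability that the real run differs by $2Te^{-k/32}\le0.01$.

By Eq. (2), the output of the reference run has $\mathbb E\Delta^2\le(Q+n^2)/Q^2$. For large $Q$ it therefore has $|\Delta|\le\eta$ except with probability $0.01$. Altogether the real output has $|\Delta|\le\eta$ with probability at least $0.99\,(0.5-0.03)>0.4$. By averaging, some fixed choice of $\sigma^*,\sigma^1,\dots,\sigma^M$ has the same property. $\square$

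### A.2 PROOF OF THEOREM 2

Differentiating the accuracy of an algorithm with respect to its data is the idea behind fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015). We use the derivative as a weighting rule.

We may assume $\varepsilon>0$. Put $\tau=4t$ and $\rho=20\varepsilon/\tau$. If $\rho>1/72$ then $\varepsilon>t/360$, so assume $\rho\le1/72$. Put $k=\lfloor d/2\rfloor-1\ge d/5$. Name $2(k+1)$ shattered points $(j,\xi)$, with *cell* $j\in\{0,\dots,k\}$ and sign $\xi$.

**Simulated data.** Draw independent uniform $v_1,\dots,v_k\in\{\pm1\}$, $b_1,\dots,b_k\in[-1/4,1/4]$ and $J\in\{1,\dots,k\}$. Given $z\in[-1,1]^n$ and $a\in[-1/2,1/2]^n$, generate $n$ independent points. Point $i$ falls in cell $0$ with probability $1/2$ and in each other cell with probability $1/(2k)$. Its sign has mean
$$z_i/2\ \text{ in cell }0,\qquad v_Ja_i\ \text{ in cell }J,\qquad v_j(b_j+\rho z_i)\ \text{ in any other cell }j.$$
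All these means lie in $[-1/2,1/2]$.

Run the learner on these points, and put $g_j=(\hat h(j,1)-\hat h(j,-1))/2\in\{-1,0,1\}$. With $b$ uniform on $[-1/4,1/4]$ and $\lambda$ uniform on $[0,\rho]$, define
$$F(z,a)=\mathbb E[g_0v_Jg_J],\qquad \Phi(z)=\mathbb E_bF(z,b\mathbf 1+\rho z),\qquad w_i(z)=\mathbb E_{b,\lambda}\frac{\partial F}{\partial a_i}(z,b\mathbf 1+\lambda z).$$
None of these depends on $\pi$ or on a pilot.

**Properties of $w$.** The law of point $i$ is affine in $(z_i,a_i)$. So $w_i$ is affine in each coordinate of $z$ and does not depend on $z_i$.

Flipping $v_J$ shows that $F(z,-a)=-F(z,a)$, and hence $\mathbb E_bF(z,b\mathbf 1)=0$. Integrating the derivative in $\lambda$ gives the first statement below. Integrating the derivative in $b$ and using $|F|\le1$ gives the second:
$$\Phi(z)=\rho\langle w(z),z\rangle,\qquad|\langle w(z),\mathbf 1\rangle|\le4. \tag{4}$$

Now fix $z,v,J,\lambda$ and all offsets. Let $S_i$ be the derivative of the log-probability of point $i$ with respect to $a_i$. Let $S_i'$ be its total derivative with respect to $z_i$, along $a_i=b+\lambda z_i$. Both have mean zero. A sign with mean $\mu$ has Fisher information $1/(1-\mu^2)\le4/3$. Therefore $\mathbb ES_i^2\le1/k$ and $\mathbb E(S_i')^2\le1/3$.

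With $\Psi=g_0v_Jg_J$, the quantity $w_i$ is an average of $\mathbb E[\Psi S_i]$. For $l\ne i$, the derivative $\partial_lw_i$ is an average of $\mathbb E[\Psi S_iS'_l]$. Each of the families $(S_i)_i$, $(S_iS'_l)_{i<l}$ and $(S_iS_l')_{i>l}$ is orthogonal, by independence. Since $|\Psi|\le1$, the inequalities of Bessel and Jensen give
$$|w(z)|^2\le\frac1k,\qquad\sum_{i\ne l}(\partial_lw_i(z))^2\le\frac2{3k}. \tag{5}$$

**Accuracy makes $\Phi$ large.** Fix $\pi\in K$ and a $\tau$-pilot with predictions $Z$. Put $\delta=\alpha_+-\alpha_-$, so that $\mathbb EZ=p\mathbf 1+2\delta\theta$ with $|p|\le1$.

Take $z=Z$ and $a=b_J\mathbf 1+\rho Z$. Given $v$ and the offsets, the simulated points are independent of $J$ and form a fold with posteriors $\pi$. Its distributions $P_\pm$ are the laws of a point at $z_i=2\alpha_\pm-1$. With $\bar g=k^{-1}\sum_{j\ge1}v_jg_j$, we have
$$\Delta(\hat h)=\delta\,(g_0/4+\rho\bar g/2).$$
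The points are shattered, so the best advantage is $|\delta|(1/4+\rho/2)\in[t,3t]$.

Checking the cases $g_0=0$ and $g_0=\pm1$ gives $L(\hat h)\ge(\tau\rho/2)(1-g_0\bar g)$. So $L(\hat h)\le\varepsilon$ implies $g_0\bar g\ge0.9$, and
$$\mathbb E\Phi(Z)=\mathbb E[g_0\bar g]\ge0.81-0.1=0.71 .$$
Since $\Phi\le1$, it follows that $\Pr[\Phi(Z)\ge1/4]>0.61$.

**From $Z$ to $\theta$.** Let $Y=Z-\mathbb EZ$. For $i\ne l$, expanding $w_i$ in $Y_l$ and $w_l$ in $Y_i$ gives
$$\mathbb E[w_iw_lY_iY_l]=\mathbb E[\partial_lw_i\,\partial_iw_l]\;\mathbb EY_i^2\;\mathbb EY_l^2 .$$
Also $\mathbb E[w_i^2Y_i^2]\le\mathbb Ew_i^2$. Eq. (5) now yields $\mathbb E\langle w(Z),Y\rangle^2\le2$. So $|\langle w(Z),Y\rangle|\le5$ except with probability $0.08$.

By Eq. (4), with probability above $1/2$,
$$2\delta\langle w(Z),\theta\rangle=\frac{\Phi(Z)}\rho-\langle w(Z),Y\rangle-p\langle w(Z),\mathbf 1\rangle\ge\frac1{4\rho}-9\ge\frac1{8\rho}.$$
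Since $|\delta|\le2\tau$, this implies $|\langle w(Z),\theta\rangle|\ge1/(640\varepsilon)$.

Let $u(Z)$ be $\sqrt k\,w(Z)$ with its average subtracted. By Eq. (5) it is a weighting. We conclude that $N_{\rm warm}(\tau)\ge k/(640\varepsilon)^2$, which proves the theorem. $\square$

### A.3 PROOF OF THEOREM 3

**Lemma 2.** *Let $\mathcal H$ have VC dimension at most $d$ and best advantage $t$. Let $U$ be a fixed list of weightings, and put $\mu=\max_{u\in U}|\langle u,\theta\rangle|$. With probability at least $0.99$, the output $(\hat u,\hat h)$ of $\textsf{Fit}(U,X)$ satisfies*
$$|\langle\hat u,\theta\rangle|\,|\Delta(\hat h)|\ge\mu t-E,\qquad E=C\sqrt{d+\ln|U|}.$$
*In particular $L(\hat h)\le E/\mu$ and $|\langle\hat u,\theta\rangle|\ge\mu-E/t$.*

*Proof.* Under every probability measure, $\mathcal H$ has $L_2$ covering numbers at most $(C/x)^{Cd}$ at radius $x$ (van der Vaart & Wellner, 1996, Theorem 2.6.4). Apply this to the measure with masses proportional to $u_i^2$. Symmetrization and Dudley's entropy bound give
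$$\mathbb E\sup_h|\langle u,h(X)-\mathbb Eh(X)\rangle|\le C\sqrt d .$$
Changing $X_i$ moves this supremum by at most $2|u_i|$. By McDiarmid's inequality and a union bound, with probability at least $0.99$ all these suprema are at most $E$.

By Eq. (1) and closure under negation, the supremum of the expected objective is $2\mu t$. The empirical maximizer therefore has expected objective at least $2\mu t-2E$. $\square$

Write $\mu_1,\mu_2$ for the values of $\mu$ for $U_1,U_2$. Both lists have at most $6\cdot2^d$ members, so $E=O(\sqrt d)$ in both rounds.

With probability at least $31/32$ we have $\mu_1^2\ge N_{\rm cold}(T)/2$, and the hypothesis then gives $E\le\mu_1t/4$ in both rounds. By Lemma 2, $|\Delta(h_1)|\ge t/2$ and $|\langle u_1,\theta\rangle|\ge\mu_1/2$.

Since $N_{\rm cold}(T)\le n$, the hypothesis also gives $t/2\ge1/n$. Hence one of the levels $\tau=2^{-l}$ satisfies $\tau\le|\Delta(h_1)|\le2\tau$, and this $\tau$ is at least $t/4$. Given the first round, $h_1(X^2),\dots,h_1(X^6)$ are independent prediction vectors of a $\tau$-pilot. So with probability at least $31/32$,
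$$\mu_2^2\ge\max\{\mu_1^2/4,\ N_{\rm warm}(t/4)/2\}.$$
Lemma 2 on the seventh fold gives $L(h_2)\le E/\mu_2$, which implies both bounds. The total failure probability is at most $2/32+0.02<0.1$. $\square$

### A.4 PROOF OF THEOREM 4

**Part (a).** Put $D=d\ln2$. Run $\textsf{Fit}$ on five independent copies of a list attaining $\frac{1+\beta/2}{1+\beta}N_{\rm cold}(T)$. With probability at least $31/32$, the quantity $\mu$ of Lemma 2 satisfies $2t\mu\ge(1+\beta/5)\sqrt{2D}$.

By Hoeffding's inequality, two further events hold together with probability at least $0.99$. First, none of the at most $5T2^d$ objective values exceeds its mean by more than $\sqrt{2(D+\ln(1000T))}\le(1+\beta/20)\sqrt{2D}$. Second, a pair with the largest mean has value at least $2t\mu-4$, where $4\le(\beta/20)\sqrt{2D}$. On these events
$$2\mu|\Delta(\hat h)|\ge2t\mu-(1+\beta/10)\sqrt{2D},$$
and so $|\Delta(\hat h)|\ge t\big(1-\frac{1+\beta/10}{1+\beta/5}\big)\ge\beta t/11$.

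**Part (b).** We first sharpen Lemma 1.

**Lemma 3.** *For every $\beta\in(0,1/2)$ there is $c'>0$ such that the following holds for $D\ge1/c'$ and $Q\ge D/c'$. Let $A=\{\sigma:\langle W,\sigma\rangle>a\}$ have $\mathsf U(A)\le e^{-D}$. Then there is $V$ with $|V|\le1$ such that every product law whose mean vector $\nu$ satisfies*
$$\|\nu\|_\infty\le c'\quad\text{and}\quad\langle V,\nu\rangle\le(1-\beta)\sqrt{2D}$$
*gives $A$ probability at most $e^{-c'D}$.*

*Proof.* We use Kolmogorov's converse exponential inequality (Ledoux & Talagrand, 1991, Lemma 8.1). For each $\kappa>0$, it gives $\mathsf U(\langle V,\sigma\rangle>x)\ge e^{-(1+\kappa)x^2/2}$ for unit vectors $V$, provided that $x$ is large and $x\|V\|_\infty$ is small in terms of $\kappa$. Hence there is $B=B(\beta)$ such that, for $D\ge B$ and unit $V$ with $\|V\|_\infty\le1/(B\sqrt D)$,
$$\mathsf U\big(\langle V,\sigma\rangle>(1-\beta/2)\sqrt{2D}\big)>e^{-(1-\beta/2)D}. \tag{6}$$

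Choose $\Lambda$ large in terms of $B$, and then $c'$ small. Let the *head* be the $r=\lceil\Lambda D\rceil$ coordinates where $|W_x|$ is largest, and let $b$ be the smallest magnitude in the head. Let $W''$ be $W$ with its head set to zero. Put $V=W''/|W''|$, or $V=0$ if $W''=0$.

*Case 1: $|W''|>B\sqrt D\,b$.* Call an assignment of the head bad if the conditional uniform measure of $A$ exceeds $e^{-(1-\beta/2)D}$. By Markov's inequality, bad assignments have uniform measure at most $e^{-\beta D/2}$. Under the product law their probability is at most $(1+c')^re^{-\beta D/2}\le e^{-\beta D/4}$.

For any other assignment, the section of $A$ has the form $\{\langle V,\sigma\rangle>a'\}$, and Eq. (6) forces $a'\ge(1-\beta/2)\sqrt{2D}$. By Hoeffding's inequality this section has probability at most $e^{-\beta^2D/4}$.

*Case 2: $|W''|\le B\sqrt D\,b$.* Apply Lemma 1 with $k=\lfloor D/4\rfloor$, and call the clipped vector $V_0$. If $V_0=0$, then $A$ is empty. Otherwise $V_0$ equals $W''$ off the head and $|V_0|\ge\sqrt r\,b$. Hence
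$$\langle V_0,\nu\rangle\le c'\sqrt r\,|V_0|+\sqrt{2D}\,|W''|\le\Big(c'\sqrt r+\frac{\sqrt2BD}{\sqrt r}\Big)|V_0|\le\frac{\sqrt k}4|V_0| .$$
By Lemma 1 and Hoeffding's inequality, $A$ has probability at most $e^{-k/32}$. $\square$

Now repeat A.1, applying Lemma 3 with parameter $\beta/8$ and $D=(1-\beta/8)d\ln2$ in place of Lemma 1. By Eq. (3), all $A_r$ have measure at most $e^{-D}$, except with probability $2T\,2^{-\beta d/8}\le0.01$. Define the list $(u^r)$ from the new vectors $V_r$ as before.

We have $(1-\beta/8)^2D/(2t^2)>N_{\rm cold}(T)$. So for some $\pi\in K$, with probability above $1/2$, every $r$ satisfies $2t|\langle u^r,\theta\rangle|\le(1-\beta/8)\sqrt{2D}$. The conditional means of the coordinates of $\sigma^*$ are at most $2c_\beta\le c'$ in magnitude. Applying Lemma 3 to $\sigma^*$ and to $-\sigma^*$ bounds the probability that the two runs differ by $2Te^{-c'D}\le0.01$. The rest of A.1 is unchanged. $\square$

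## B ANALYTICAL SOLUTIONS

### B.1 PROOF OF PROPOSITION 1

With $\delta$ and $Y$ as in A.2, we have $\Pi Z=2\delta\theta+\Pi Y$. Moreover $\mathbb E\langle Y,\theta\rangle^2\le|\theta|^2$ and $\mathbb E|\Pi Y|^2\le m$. With probability at least $1/2$, both $|\langle Y,\theta\rangle|\le2|\theta|$ and $|\Pi Y|\le2\sqrt m$ hold. Since $|\delta||\theta|\ge2$, we then have
$$\langle u,\theta\rangle^2\ge\frac{\delta^2|\theta|^4}{(2|\delta||\theta|+2\sqrt m)^2}\ge\frac{|\theta|^2}{16}\min\Big\{1,\frac{\delta^2|\theta|^2}m\Big\}.\qquad\square$$

### B.2 PROOF OF PROPOSITION 2

**Part (a), lower bounds.** The weighting $g/|g|$ has effective size at least $\gamma^2N$.

For the other term we may assume $T\le2^m$. Draw independent standard Gaussian vectors $G_1,\dots,G_T$ in the range of $\Pi$. With probability at least $0.9$, all satisfy $|G_r|^2\le Cm$. With probability at least $0.6$, $\max_r\langle G_r,\theta\rangle^2\ge c|\theta|^2\log2T$. Normalizing them gives the bound on $N_{\rm cold}$.

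A list with $T=1$ is also a rule, so $N_{\rm warm}\gtrsim N(\gamma^2+1/m)$. Proposition 1 supplies the remaining term when $\tau^2N\ge4$.

**Part (a), upper bounds.** Both sizes are at most $N$, because $\theta=g$ is allowed.

Group the subsets into $m/2$ pairs. Let $\zeta_l$ equal $\sqrt{N/n}$ on one subset of pair $l$, $-\sqrt{N/n}$ on the other, and zero elsewhere. Put $\zeta=\sum_l\epsilon_l\zeta_l$ with independent uniform signs. Take $\theta=\gamma g+2\zeta$ and $\bar\pi=1/2$. Then $\|\theta\|_\infty\le3/8$, and $\pi\in K$ whenever $\langle\zeta,g\rangle\ge0$, which has probability at least $1/2$. A list or rule that attains a given size on $K$ therefore attains it with probability at least $1/4$ under this prior.

Every weighting satisfies
$$|\langle u,\theta\rangle|\le\gamma\sqrt N+2|\langle u,\zeta\rangle|,\qquad\sum_l\langle u,\zeta_l\rangle^2\le2N/m .$$
For a list, Hoeffding's inequality and a union bound give $\max_r\langle u^r,\zeta\rangle^2\le C(N/m)\log2T$ with probability above $3/4$. This bounds $N_{\rm cold}$.

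For a rule, take the pilot $\alpha_\pm=(1\pm\tau)/2$, so that $\mathbb EZ_i=2\tau\theta_i\in[-3/4,3/4]$. Given $Z$, the signs $\epsilon_l$ are independent. Call their conditional means $e_l$. The two possible laws of the predictions on pair $l$ have Kullback–Leibler divergence at most $C\tau^2|\zeta_l|^2$ in either direction. By Pinsker's inequality,
$$\mathbb Ee_l^2\le2I(\epsilon_l;Z)\le C\tau^2|\zeta_l|^2 .$$
Separating the conditional variance from the conditional mean, and applying Cauchy–Schwarz, gives
$$\mathbb E\langle u(Z),\zeta\rangle^2\le\frac{2N}m\Big(1+\sum_l\mathbb Ee_l^2\Big)\le\frac{CN}m(1+\tau^2N).$$
Markov's inequality now bounds $N_{\rm warm}$.

**Part (b).** Let $\theta^s$ be the centered vector when subset $s$ is the exceptional one. Every weighting satisfies
$$\sum_s\langle u,\theta^s\rangle^2\le(p_1-p_0)^2n/m\le2N .$$
Choosing $s$ uniformly and applying Markov's inequality gives $N_{\rm cold}(T)\le4NT/m$. Also $N_{\rm cold}(T)\le N$.

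Conversely, split the subsets into $T'=\min\{T+1,m\}$ nearly equal groups. Discard one group at random, and list the centered, normalized indicators of the others. The group containing $s$ is kept with probability at least $1/2$. If it has $r$ subsets, then $r\le\min\{2m/3,2m/T'\}$, and its effective size is
$$(p_1-p_0)^2\,\frac nm\cdot\frac{1-r/m}r\ge\frac{NT'}{6m}.\qquad\square$$

### B.3 PROOF OF PROPOSITION 3

Let $Y$ and $Y'$ be $h(X)$ and $h(X')$ minus their expectations. The objective equals
$$4\Delta(h)^2|\theta|^2+2\Delta(h)\langle\theta,Y+Y'\rangle+\langle\Pi Y,Y'\rangle .$$
The unit sphere of the range of $\Pi$ has a $1/2$-net of size at most $5^m$. By Hoeffding's inequality and union bounds, with probability at least $0.9$ every $h\in\mathcal H$ satisfies
$$|\langle\theta,Y+Y'\rangle|\le C|\theta|\sqrt d,\qquad|\Pi Y|\le C\sqrt{m+d},\qquad|\langle\Pi Y,Y'\rangle|\le C\sqrt d\,|\Pi Y| .$$
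The last bound is obtained conditionally on $X$.

Under the hypothesis, the two error terms together are at most $t^2|\theta|^2$ in magnitude. A maximizer therefore has $4\Delta(h)^2\ge2t^2$, and so $|\Delta(h)|\ge t/2$. $\square$
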